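# Jointly Private Online Multimedia Retrieval on Cluster Trees: Minimax Regret up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhou, Wang, Xu and Wu modelled private multimedia retrieval at the network edge as a contextual bandit on a tree of content clusters. We determine the minimax regret of this learning problem, up to logarithms, under joint differential privacy with a trusted third party and nodes that follow the protocol. Rewards are Lipschitz in a $d_c$-dimensional context and weakly Lipschitz in the content. The tree has dimension $d$, and the near-optimality dimension at every context is at most $d_0$. For $T$ users served by one learner and $1/T\le\varepsilon\le1$, the optimal regret per user is**

$$T^{-\frac1{d_c+d_0+2}}+\Big(T^{-1}(\varepsilon T)^{-\frac{d-d_0+1}{d_c+\theta d_0+1}}\Big)^{\frac1{d_c+d+3}}+(\varepsilon T)^{-\frac1{d_c+1}}.$$

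**Here $\theta=1$ for pure privacy, and $\theta=1/2$ for approximate privacy with inverse-polynomial $\delta\le1/T$. The middle term shows that privacy can make the regret exponent depend on $d$, which is irrelevant without privacy. Our algorithm allows adversarial contexts and does not know $d_0$. The lower bound holds on the content space $[0,1]^d$, even with uniform contexts. We also give an upper bound for every edge network, and show that it is tight on disjoint unions of equal stars.**

***Index Terms*—Edge computing, joint differential privacy, contextual bandits, near-optimality dimension, minimax regret.**

## I. Introduction

An edge node (EN) that recommends multimedia contents (MCs) must learn which items of a very large repository suit which users. It learns from personal contexts and feedback, and its later recommendations can reveal both. A system designer therefore needs to know how much accuracy a given privacy level must cost.

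Zhou *et al.* [1] studied this question with an MC-cluster tree, an adaptive context partition and a trusted third party. Their main result, Theorem 3, concerns $M$ ENs running for $n$ rounds. Up to logarithms and constants, its regret bound is

$$n^{1-\frac1{(p+1)d_c}}+\frac{G_uM}{\varepsilon}\,n^{\frac{3p+3pd_0+4+2d_0}{3p(p+1)d_c}},\tag{1}$$

where $p$ is a tuning parameter and $G_u$ depends on the network. Their Theorem 5 replaces $G_u$ by the size of a dominating set.

Luu [2] recently found the optimal private regret for finitely many arms and contexts. That work exploits the fact that a user's own arm is hidden from everybody else. One can apply it to our problem on a grid, but this loses a power of $T$. The reason is that a private learner has two tasks. Publishing *all* promising clusters takes many users, so it is affordable only at a coarse resolution. Publishing *one* good MC is affordable at a much finer resolution, in both the content and the context. An optimal learner uses different resolutions for the two.

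Our contributions are as follows. They hold under Assumptions 1 and 2 and the privacy notion of Definition 1.

1) We give a two-resolution algorithm and prove that it is jointly private (Theorem 1). Up to logarithms it attains the rate in the abstract, for adversarial contexts and unknown $d_0$ (Theorem 2).
2) We extend the bound to every network through a dominating set (Theorem 3).
3) We prove a matching lower bound on $[0,1]^d$, for all $d_c\ge0$ and $0\le d_0\le d$ (Theorem 4). It covers large $T$, $1/T\le\varepsilon\le1$ and $0\le\delta\le1/T$.

Table I gives an example of the improvement.

**TABLE I.** Exponent of $T$ in the regret of one EN, for $d_c=d=d_0=1$ and $\varepsilon=T^{-1/2}$. The exponent without privacy is $3/4$.

| Bound | $\delta=0$ | $\delta=T^{-2}$ |
|---|---|---|
| Bound (1) with the best $p$ | $0.851$ | $0.851$ |
| Rates of [2] in each cell of the best uniform grid | $11/14\approx0.786$ | $10/13\approx0.769$ |
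| This paper (optimal) | $23/30\approx0.767$ | $19/25=0.760$ |

Section II reviews related work and Section III formulates the problem. Sections IV and V present the algorithm and its networked version. Section VI proves the lower bound, and Section VII concludes.

## II. Related Works

*Bandits in metric spaces* are well understood without privacy. The zooming and near-optimality dimensions come from [3], [4], and Slivkins [5] treated contexts. These works give regret of the form $T^{(D+1)/(D+2)}$, up to logarithms, where $D$ is the dimension of the near-optimal region.

*Joint differential privacy* (JDP) is due to Kearns *et al.* [6]. Shariff and Sheffet [7] showed that ordinary differential privacy forces linear regret in contextual bandits, and adopted JDP instead. Chen *et al.* [8] treat private nonparametric pricing with a scalar action and strongly concave revenue. Li *et al.* [9] give a private federated $\mathcal X$-armed algorithm without contexts. Nonparametric contextual bandits under local privacy appear in [10], [11].

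The closest work is [2]. For $K$ arms it proves that the minimax JDP regret is, up to logarithms,

$$\min\big\{T,\ \sqrt{KT}+1/\varepsilon+\min\{K^{1/3}T^{2/3},(K^{1+\theta}T/\varepsilon)^{1/3}\}\big\}.$$

It extends the approximate case to finitely many contexts. We take the following from that paper.

- Users explore rarely and secretly, and otherwise receive a good incumbent.
- The two likelihood-ratio calculations in our Theorem 1 are versions of its Lemmas 5 and 6. They are forms of amplification by random allocation [12].
- Our lower bound follows its outline: a safe arm, a prior with two atoms, a stopped change of measure, and omission of the pulls of users whose data change.

The new ingredients of our upper bound are the two independently refined context partitions and the rule that couples them without knowledge of $d_0$. The new ingredient of our lower bound is a family of peaks at hidden locations. Each peak is shared by many fine context cells, and an undetected peak must be searched in all $d$ dimensions.

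We also use standard tools: the Laplace and AboveThreshold mechanisms [13], the exponential mechanism [14], fingerprinting [15] with the arcsine prior [16], and coupling combined with group privacy [17]. Grouping ENs around dominators is taken from [1].

## III. Problem Formulation

### A. System Model

There are $M$ ENs, which form a graph $G$. Each serves $n$ users, in a fixed public order of time stamps. Until Section V we consider one learner that serves $T\ge2$ users.

Contexts lie in $[0,1]^{d_c}$, with the sup norm $|\cdot|$. A *level-$h$ cube* is a dyadic cube of side $2^{-h}$. The MC set $I$ has nested finite partitions into *clusters* of levels $0,1,\dots$, and level $0$ is $\{I\}$. Each cluster $u$ has a fixed representative $a_u\in u$.

*Assumption 1:* For $k\le h$, each level-$k$ cluster contains at most $C_02^{d(h-k)}$ level-$h$ clusters, where $C_0\ge1$.

The binary tree of [1] has diameters at most $\beta_s\gamma_s^{\text{depth}}$. It satisfies Assumption 1 with $d=1/\log_2(1/\gamma_s)$, if level $h\ge1$ is taken to be the first depth at which this bound is at most $2^{-h}$.

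### B. System Workflow

User $t$ has a context $x_t$ and a response function $y_t:I\to[0,1]$. The serving EN sees $x_t$ and a public *board*, and serves an MC $a_t$. The trusted third party receives the context, the EN's random choice and the reward $y_t(a_t)$. It may then update the board.

### C. Attack Model

The other users and the other ENs may pool what they see in order to learn about user $t$. They do not see the MC served to that user. All ENs follow the protocol. We do not study the trust scores or social weights of [1], which do not appear in (1).

*Definition 1:* An algorithm is $(\varepsilon,\delta)$-JDP if, for every $t$, all streams $\sigma,\sigma'$ that differ only in $(x_t,y_t)$, and all events $F$,

$$\mathbb P_\sigma\big((a_{t'})_{t'\ne t}\in F\big)\le e^\varepsilon\,\mathbb P_{\sigma'}\big((a_{t'})_{t'\ne t}\in F\big)+\delta .$$

Throughout, $0<\varepsilon\le1$ and $0\le\delta<1$. We put $\theta=1$ if $\delta=0$, and $\theta=1/2$ otherwise.

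### D. Performance Metric

The context $x_t$ may depend arbitrarily on the past. Given the past, $x_t$ and the EN's choice, the reward has mean $\mu(x_t,a_t)$. We assume that $\mu(x,\cdot)$ attains its maximum. The *gap* and the *regret* are

$$\Delta(x,a)=\max_{a'}\mu(x,a')-\mu(x,a),\qquad R=\sum_t\Delta(x_t,a_t).$$

*Assumption 2:* For some $0\le d_0\le d$ and all $x,x',a,h$:

(a) $|\mu(x,a)-\mu(x',a)|\le|x-x'|$.

(b) If $a'$ lies in the same level-$h$ cluster as $a$, then $\Delta(x,a')\le2\Delta(x,a)+2^{-h}$.

(c) At most $C_02^{d_0h}$ level-$h$ clusters contain an MC whose gap at $x$ is at most $2^{-h}$.

Parts (a) and (b) follow from the Lipschitz and weak Lipschitz conditions of [1], with the constant normalized to one. Part (c) bounds the near-optimality dimension by $d_0$.

Write $D=d_c+d_0$ and $\rho_\varepsilon=(\varepsilon T)^{-1/(d_c+\theta d_0+1)}$. Define

$$r_1=T^{-\frac1{D+2}},\qquad r_2=\Big(\frac{\rho_\varepsilon^{\,d-d_0+1}}T\Big)^{\frac1{d_c+d+3}},\qquad r_3=(\varepsilon T)^{-\frac1{d_c+1}},$$

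$$\Phi(T)=T(r_1+r_2+r_3).$$

Note that $r_2$ is a weighted geometric mean of $r_1$ and $\rho_\varepsilon$. The symbols $\lesssim$ and $\gtrsim$ hide constants that depend only on $d_c$, $d$ and $C_0$.

## IV. Proposed Algorithm

### A. Algorithm Description of TRPL

Two-Resolution Private Learning (TRPL) divides its work into *jobs*. Let $H=\lceil\log_2T\rceil$.

- A *pruning job* $(k,Q)$ has a level $1\le k\le H$ and a level-$k$ context cube $Q$. Its *candidates* are the level-$k$ clusters inside the list published by the pruning job of the parent cube of $Q$. When it closes, it publishes a list of clusters and an incumbent MC.
- A *selection job* $(k,h,B)$, with $0\le k<h\le H$, has level $h$ and a level-$h$ context cube $B$. Its candidates are the level-$h$ clusters inside the list of the level-$k$ pruning job whose cube contains $B$. When it closes, it publishes only an incumbent.

A level-$0$ pruning job is regarded as closed from the start, with list $\{I\}$ and an arbitrary incumbent.

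*Assignment:* For a context $x$, let $k(x)$ be the largest level of a closed pruning job whose cube contains $x$. Let $h(x)\ge k(x)$ be the largest level of a closed job of either kind whose cube contains $x$. The incumbent of $x$ is that of a job attaining $h(x)$, with ties broken by a fixed rule.

The context $x$ is assigned to two jobs whose cubes contain it: the pruning job $(k(x)+1,Q)$ and the selection job $(k(x),h(x)+1,B)$. A job *opens* when it is first assigned to some point of $[0,1]^{d_c}$, and stays open until it closes. All of this is determined by the board.

*Parameters:* Let $\mathcal N$ be the number of pairs formed by a possible job and a cluster of its level. Put $L=\ln(8\mathcal NT^2)$ if $\delta=0$, and $L=\ln(8\mathcal NT^2/\delta)$ otherwise. By Assumption 1, $L\lesssim\ln T$ or $L\lesssim\ln(T/\delta)$, respectively.

Consider a job with $K$ candidates, and let $s=2^{-\text{level}}$. Put $\omega=K$ if $\delta=0$, and $\omega=\sqrt{KL}$ otherwise. Set

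$$q=\begin{cases}\min\Big\{\dfrac1{2K},\dfrac{\varepsilon}{64s\omega}\Big\}&\text{for pruning},\\[3mm]\min\Big\{\dfrac{2^{k-h}}K,\dfrac\varepsilon{64s}\Big\}&\text{for selection }(k,h,B),\end{cases}\qquad m=\frac{8L}{s^2},\qquad N=\frac mq.\tag{2}$$

The job secretly keeps a counter and a score $S_u$ for each candidate, all initially zero. On opening, it draws the secret threshold $2N+\mathrm{Lap}(16/\varepsilon)$.

**Algorithm 1: TRPL.** For each user $t$:

1. Find the two jobs assigned to $x_t$ and make one random *draw*. Each pair (job, candidate $u$) is drawn with that job's probability $q$, and then $a_u$ is served. With the remaining probability, serve the incumbent of $x_t$.
2. Increase the counters of both jobs by one. If a pair was drawn, add the reward to its score.
3. Test every open job of level below $H$. Close it if its counter plus a fresh $\mathrm{Lap}(32/\varepsilon)$ variable reaches its threshold.
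4. A closing pruning job publishes $\tilde S_u=S_u+\mathrm{Lap}(1/s)$ for all candidates. Its list is $\{u:\tilde S_u\ge\max_{u'}\tilde S_{u'}-21ms\}$. Its incumbent is the representative of a maximizer of $\tilde S_u$.
5. A closing selection job draws $\hat u$ with probability proportional to $e^{sS_{\hat u}}$, and publishes the incumbent $a_{\hat u}$.

Step 1 is well defined because $qK\le1/2$ for each job. The factor $2^{k-h}$ in (2) couples the two resolutions. It makes the expected cost of exploring a coarse list comparable to the gap of the fine incumbent.

### B. Differentially Private Framework

We use the AboveThreshold guarantee [13, Theorem 3.23] in the following form. Suppose two fixed counter sequences differ by at most one at every time. Then each outcome of the tests in step 3, including not closing, has probabilities within a factor $e^{\varepsilon/8}$ under the two sequences.

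*Theorem 1:* TRPL is $(\varepsilon,\delta)$-JDP on all input streams. The guarantee also covers the whole board and the draws of all other users.

*Proof:* Fix $t$. Call the history of the board, together with the other users' draws, the *view*. It determines $(a_{t'})_{t'\neq t}$. Let $\mathbb P_\varnothing$ be the law of the view when step 2 is skipped for user $t$. This law is the same for $\sigma$ and $\sigma'$.

Jobs use independent noise. Hence the joint density of the view and user $t$'s draw is a product of draw probabilities, one closing-time probability per job, and one release density per closed job. Given the view, the counters do not depend on the draw. User $t$ affects two counters and at most one score. Summing over the draw gives

$$\frac{d\mathbb P_\sigma}{d\mathbb P_\varnothing}=\Gamma\Lambda,\qquad e^{-\varepsilon/4}\le\Gamma\le e^{\varepsilon/4},\qquad \Lambda=1+\sum_{\text{two jobs}}q\sum_u(\ell_u-1).$$

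Here $\ell_u$ is the factor by which the job's release density changes when $y_u=y_t(a_u)$ is added to $S_u$. If the job never closes, $\ell_u=1$. Always $e^{-s}\le\ell_u\le e^s$ with $s\le1/2$, so $\Lambda\le2$.

For the selection job, let $(p_u)$ be the law of $\hat u$ without user $t$. Then

$$\ell_u=\frac{1+\mathbb 1\{u=\hat u\}(e^{sy_u}-1)}{1+p_u(e^{sy_u}-1)},\qquad|\ell_u-1|\le2s\big(\mathbb 1\{u=\hat u\}+p_u\big).$$

This job contributes at most $4qs\le\varepsilon/16$ to $|\Lambda-1|$.

For the pruning job, $|\ell_u-1|\le2s$. If $\delta=0$, it contributes at most $2qsK\le\varepsilon/16$. If $\delta>0$, condition under $\mathbb P_\varnothing$ on everything before the job's Laplace noise is drawn. The $\ell_u$ are then independent and have mean one. By Hoeffding's inequality, $|\sum_u(\ell_u-1)|\le4s\sqrt{KL}$ except with probability $2e^{-2L}$. The contribution is then again at most $\varepsilon/16$.

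Thus $|\Lambda-1|\le\varepsilon/8$ for both streams, outside an exceptional set of views. This set is empty if $\delta=0$. Otherwise its $\mathbb P_\sigma$-probability is at most $2e^{1/4}\cdot4e^{-2L}\le\delta$. Outside it, the two densities have ratio at most

$$e^{\varepsilon/2}\,\frac{1+\varepsilon/8}{1-\varepsilon/8}\le e^\varepsilon.\qquad\blacksquare$$

### C. Regret Analysis

We first show that everything published is accurate.

*Lemma 1:* Under Assumptions 1 and 2, the following hold with probability at least $1-1/T$.

(i) Each job of level below $H$ is assigned at most $3N$ users.

(ii) The incumbent of a closed level-$h$ job has gap at most $28\cdot2^{-h}$ throughout the job's cube.

(iii) For each $x$ in the cube of a closed level-$k$ pruning job, the listed clusters contain an optimal MC for $x$. Every MC in them has gap at most $57\cdot2^{-k}$ at $x$.

(iv) A level-$h$ job whose candidates come from a level-$k$ list has $K\lesssim2^{d_0k+d(h-k)}$.

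*Proof:* We require three kinds of events.

First, each Laplace variable has absolute value at most $L$ times its scale. Each such condition fails with probability $e^{-L}$.

Second, no selection job picks a candidate whose score is more than $L/s$ below the maximum. Each such candidate is picked with probability at most $e^{-L}$.

Third, for each job and candidate,

$$\Big|S_u-q\sum_{t\text{ assigned so far}}\mu(x_t,a_u)\Big|\le ms\tag{3}$$

as long as at most $3N$ users have been assigned. Freedman's inequality [18] says that a martingale with increments bounded by one and total conditional variance at most $v$ leaves $[-z,z]$ with probability at most $2\exp(-z^2/(2v+2z/3))$. We apply it from the opening of the job, with $v=3Nq=3m$ and $z=ms$. So (3) fails with probability at most $2e^{-ms^2/7}\le2e^{-L}$.

The total failure probability is at most $(T+5)\mathcal Ne^{-L}\le1/T$. Suppose that nothing fails.

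The noise in a closing test is at most $48L/\varepsilon$, while $N\ge512L/\varepsilon$. This proves (i), and shows that a job closes with its counter in $[N,3N]$. Let $\nu\in[m,3m]$ be $q$ times that counter. For any $x$ in the job's cube, (3) and Assumption 2(a) give

$$|S_u-\nu\mu(x,a_u)|\le2\nu s,\qquad|\tilde S_u-\nu\mu(x,a_u)|\le3\nu s .$$

We prove (ii) and (iii) by induction on the level. Level $0$ is trivial. By induction, some candidate $u^*$ contains an optimal MC for $x$. Assumption 2(b) gives $\Delta(x,a_{u^*})\le s$.

In a pruning job, every $u$ satisfies $\tilde S_u-\tilde S_{u^*}\le7\nu s\le21ms$, so $u^*$ is listed. Every listed $u$ satisfies

$$\nu\Delta(x,a_u)\le\nu s+6\nu s+21ms\le28\nu s.$$

By Assumption 2(b), all MCs in $u$ have gap at most $57s$. In a selection job, $\nu\Delta(x,a_{\hat u})\le\nu s+4\nu s+L/s\le6\nu s$. This proves (ii) and (iii).

For (iv), suppose $k\ge6$. Since $57\cdot2^{-k}\le2^{-(k-6)}$, Assumption 2(c) places the list inside at most $C_02^{d_0k}$ clusters of level $k-6$. Apply Assumption 1 to these clusters. If $k<6$, apply it to the root. ∎

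The next bound holds for every pair of resolutions at once. This is why the algorithm need not know $d_0$.

*Lemma 2:* Let Assumptions 1 and 2 hold. For all integers $0\le k^*\le h^*<H$, with $\rho=2^{-k^*}$ and $r=2^{-h^*}$,

$$\mathbb ER\lesssim LTr_1+L^3\Big[Tr+\frac r{\rho^{D+2}}+\frac r{\varepsilon\rho^{d_c+\theta d_0+1}}+\frac{\rho^{d-d_0+1}}{r^{d_c+d+2}}+\frac1{\varepsilon r^{d_c}}\Big].\tag{4}$$

*Proof:* At the arrival of user $t$, let $k_t=k(x_t)$ and $h_t=h(x_t)+1$. Let $\alpha_t$ be the value of $qK$ for the user's pruning job. The user explores for the selection job with probability at most $2^{k_t-h_t}$. If the outputs published so far satisfy Lemma 1(ii) and (iii), the conditional expected gap is therefore at most

$$56\cdot2^{-h_t}+57\cdot2^{-h_t}+57\,\alpha_t2^{-k_t}.$$

The failure event of Lemma 1 contributes $O(1)$ in total. It thus suffices to bound $\sum_t\alpha_t2^{-k_t}$ and $\sum_t2^{-h_t}$ on the event of that lemma.

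*Exploration for pruning.* There are $2^{d_ck}$ pruning jobs of level $k<H$. In each, the $\alpha_t$ sum to at most $3NqK\lesssim L2^{(d_0+2)k}$. Levels with $2^{-k}\ge r_1$ therefore contribute $\lesssim Lr_1^{-(D+1)}=LTr_1$. The other levels contribute at most $2Tr_1$.

In $\sum_t2^{-h_t}$, users with $h_t>h^*$ contribute at most $Tr$. Put $g=h^*-k^*$, fix $h\le h^*$, and split the users with $h_t=h$ into two classes.

*Users with $k_t<h-g$.* Each is assigned to a pruning job of level at most $h-g$. By (2) and Lemma 1(iv), a level-$k$ pruning job has

$$N\lesssim L^{3/2}\big(2^{(d_0+2)k}+2^{(\theta d_0+1)k}/\varepsilon\big).$$

Summing over cubes and over $k\le h-g$, this class contributes

$$\lesssim L^{3/2}\,2^{-h}\big(2^{(D+2)(h-g)}+2^{(d_c+\theta d_0+1)(h-g)}/\varepsilon\big).\tag{5}$$

*Users with $k_t\ge h-g$.* Each is assigned to a selection job $(k,h,B)$ with $h-k\le g$. Such a job has

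$$N\le m\big(2^{h-k}K+64s/\varepsilon\big)\lesssim L\big(2^{(d_0+2)h+(d-d_0+1)g}+2^h/\varepsilon\big).$$

There are at most $H2^{d_ch}$ such jobs, so this class contributes

$$\lesssim HL\big(2^{(D+1)h+(d-d_0+1)g}+2^{d_ch}/\varepsilon\big).\tag{6}$$

Both (5) and (6) are nondecreasing in $h$. At $h=h^*$ they give the last four terms of (4). Summing over at most $H\lesssim L$ values of $h$ completes the proof. ∎

*Theorem 2:* Under Assumptions 1 and 2, for arbitrary adaptive contexts, TRPL satisfies

$$\mathbb ER\lesssim L^3\,\Phi(T).$$

*Proof:* If $\varepsilon T<1$, then $\Phi(T)>T$ and there is nothing to prove. Otherwise put $\bar\rho=\max\{r_1,\rho_\varepsilon\}$ and $\bar r=\max\{r_1,r_2,r_3\}$. Since $r_3\le\rho_\varepsilon$ and $r_2$ lies between $r_1$ and $\rho_\varepsilon$, we have $T^{-1/2}\le\bar r\le\bar\rho\le1$. The definitions give

$$\bar\rho^{-(D+2)}\le T,\qquad\bar\rho^{-(d_c+\theta d_0+1)}\le\varepsilon T,\qquad\bar r^{-(d_c+1)}\le\varepsilon T,$$

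$$\bar\rho^{\,d-d_0+1}=T\max\{r_1,r_2\}^{d_c+d+3}\le T\bar r^{\,d_c+d+3}.$$

Round $\bar\rho$ and $\bar r$ up to powers of two and apply Lemma 2. Each term in the bracket of (4) is $\lesssim T\bar r$. ∎

*Remark 1:* The rate $\Phi(T)$ is of the nonprivate order $Tr_1$ exactly when $\varepsilon\gtrsim T^{-(1+(1-\theta)d_0)/(D+2)}$. If $d_0>0$, the term $r_2$ dominates on a polynomially wide range below this threshold. There the learner cannot afford to publish lists finer than $\rho_\varepsilon$, so it searches the listed clusters in all $d$ dimensions. For still smaller $\varepsilon$ the term $r_3$ dominates, and the exponent no longer depends on the MC space.

## V. Proposed Networked Algorithm

Let $D_G$ be a dominating set of $G$, of size $\gamma$. Attach every other EN to an adjacent dominator. The trusted third party runs one independent copy of TRPL for each resulting group. As in [1, Algorithm 3], each copy uses only records from one dominator and its one-hop neighbors.

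*Theorem 3:* For every $G$, every dominating set of size $\gamma$ and every $n\ge2$, the networked algorithm is $(\varepsilon,\delta)$-JDP. Under Assumptions 1 and 2, its total regret satisfies

$$\mathbb ER\lesssim L^3\,\gamma\,\Phi(nM/\gamma),$$

where $L$ is evaluated at $T=nM$.

*Proof:* Each user enters one copy, so privacy follows from Theorem 1. Let the groups have sizes $M_1,\dots,M_\gamma$. Theorem 2 gives $\mathbb ER\lesssim L^3\sum_j\Phi(nM_j)$. For fixed $\varepsilon$, each term of $\Phi(T)$ is a positive multiple of a power of $T$ with exponent in $[0,1]$. So $\Phi$ is concave, and Jensen's inequality gives the claim. ∎

*Remark 2:* For fixed $\gamma$ this bound is sublinear in $M$. The privacy term of [1, Theorem 5] grows as $\gamma M$.

## VI. Lower Bound

In this section $I=[0,1]^d$, where $d\ge1$ is an integer, and clusters are dyadic cubes. Contexts are independent and uniform, and rewards are Bernoulli. We fix an $(\varepsilon,\delta)$-JDP algorithm with $\delta\le1/T$.

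### A. Hard Instances

Put $\kappa=10^{-4}$, $k_0=d_c+8$ and $e_h=\min\{dh,\lceil d_0h\rceil+k_0\}$. Then $e_0=0$ and $0\le e_{h+1}-e_h\le d$. Starting from $I$, keep $2^{e_{h+1}-e_h}$ children of each kept level-$h$ cluster. This keeps $2^{e_h}\le2^{k_0+1}2^{d_0h}$ clusters at level $h$.

The construction has three parameters: a scale $\rho=2^{-k}$ with $k\ge k_0$, a power of two $r\le\rho/4$, and an integer $1\le K\le K_\rho$. Here

$$K_\rho=2^{e_k}-1\ge\max\{\rho^{-d_0}/2,\ 2^{k_0}-1\}.$$

Choose kept level-$k$ clusters $W_0,\dots,W_K$, with union $W$. Let $v_0$ be the center of $W_0$. For any cube $C$, let $C^\circ$ be the concentric cube of half the side.

Below, $Q$ ranges over the level-$k$ context cubes and $j$ over $1,\dots,K$. The letter $B$ ranges over the $(2r)^{-d_c}$ dyadic context cubes of side $r$ that lie in some $Q^\circ$. When $B$ is given, $Q$ denotes the cube containing it.

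Draw the following parameters independently.

- The location $v_{Q,j}$ is uniform in $W_j^\circ$.
- The height $\lambda_{Q,j}$ equals $0$ or $1$, each with probability $1/3$. Otherwise it has the arcsine density $1/(\pi\sqrt{l(1-l)})$ on $(0,1)$.
- The label $J_B$ equals $0$ with probability $1/2$, and each $j$ with probability $1/(2K)$.

Define

$$\beta(a)=\tfrac12-\kappa\,\mathrm{dist}(a,W)+\kappa\big(\tfrac\rho4-|a-v_0|\big)_+,$$

$$\psi_{Q,j}(x,a)=\big(\tfrac\rho4-\mathrm{dist}(x,Q^\circ)-|a-v_{Q,j}|\big)_++\sum_{B\subset Q^\circ:\,J_B=j}\big(\tfrac r4-\mathrm{dist}(x,B^\circ)-|a-v_{Q,j}|\big)_+,$$

$$\mu=\beta+\kappa\sum_{Q,j}\lambda_{Q,j}\psi_{Q,j}.$$

So $W_0$ holds a known peak, and each other $W_j$ may hold a peak at an unknown place. The label $J_B$ slightly raises one of these peaks on $B$. The function $\psi_{Q,j}$ is at most $5\rho/16$ and vanishes outside $Q\times W_j$.

*Lemma 3:* Every such $\mu$ takes values in $[1/4,3/4]$ and satisfies Assumption 2, with a constant $C_0$ that depends only on $d_c$ and $d$.

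*Proof:* The range is immediate. Tents of the same size have disjoint supports, so $\mu$ is $4\kappa$-Lipschitz in each argument. This gives (a) and (b).

For (c), fix $x\in Q$ and let $V=\{v_0,v_{Q,1},\dots,v_{Q,K}\}$. We claim that

$$\Delta(x,a)\ge\tfrac\kappa{16}\,\mathrm{dist}(a,V).$$

If $a\notin W$ or $a\in W_0$, compare $a$ with $v_0$, using $\mathrm{dist}(a,V)\le\rho+\mathrm{dist}(a,W)$. Now let $a\in W_j$. If $\lambda_{Q,j}\le1/2$ or $\psi_{Q,j}(x,a)=0$, comparison with $v_0$ gives $\Delta(x,a)\ge\kappa(\rho/4-5\rho/32)\ge\kappa\rho/16$. Otherwise the first tent of $\psi_{Q,j}$ is positive at $(x,a)$, and comparison with $v_{Q,j}$ gives $\Delta(x,a)\ge\kappa|a-v_{Q,j}|/2$. This proves the claim.

The set $V$ meets at most $2^{k_0+1}2^{d_0h}$ level-$h$ clusters. By the claim, (c) holds with $C_0=2^{k_0+1}(32/\kappa+3)^d$. ∎

### B. What Privacy Conceals

The regret depends only on the reward distributions, while privacy holds for all response functions. We may therefore choose a convenient way to generate the responses.

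Each user independently belongs to a set $\mathcal S$ with probability $\kappa\rho$, and has an independent uniform variable $U_t\in[0,1]$.

- If $t\notin\mathcal S$, put $y_t(a)=\mathbb 1\{U_t<\beta(a)/(1-\kappa\rho)\}$.
- If $t\in\mathcal S$ and $x_t\in Q$, draw independent bits $b_{t,j}$ with means $\lambda_{Q,j}$. Put $y_t(a)=b_{t,j}\mathbb 1\{U_t<\psi_{Q,j}(x_t,a)/\rho\}$ for $a\in W_j$ with $j\ge1$, and $y_t(a)=0$ elsewhere.

The mean response is $\mu(x_t,a)$, as required.

Let $\Xi$ consist of the contexts, $\mathcal S$, all $U_t$, the locations and the labels. It is independent of $\lambda$. Let $O=(a_t)_{t\notin\mathcal S}$. Given $\Xi$, Definition 1 implies that $O$ is an $(\varepsilon,\delta)$-differentially private function of the rows $(b_{t,\cdot})_{t\in\mathcal S}$.

*Lemma 4:* Suppose that

$$\varepsilon T\rho^{d_c+1}\le2K^\theta.\tag{7}$$

Then, for all tests $\phi_{Q,j}(\Xi,O)\in[0,1]$,

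$$\Big|\operatorname*{avg}_{Q,j}\big(\mathbb E[\phi_{Q,j}\mid\lambda_{Q,j}=1]-\mathbb E[\phi_{Q,j}\mid\lambda_{Q,j}=0]\big)\Big|\le\frac1{40}.$$

*Proof:* We condition on $\Xi$ and average over it at the end, using $\mathbb E|\mathcal S|=\kappa\rho T$. There are $K\rho^{-d_c}$ pairs $(Q,j)$.

*Case $\delta=0$.* By group privacy, the laws of $O$ under any two values of $\lambda$ are within a factor $e^{\varepsilon|\mathcal S|}$. Since the heights are independent, the mutual informations satisfy

$$\sum_{Q,j}\mathrm I(\lambda_{Q,j};O)\le \mathrm I(\lambda;O)\le\varepsilon|\mathcal S|.$$

Let $\eta_{Q,j}$ be the total variation distance between the laws of $O$ given $\lambda_{Q,j}=0$ and given $\lambda_{Q,j}=1$. Pinsker's inequality at the two atoms, followed by the triangle inequality, gives $\mathrm I(\lambda_{Q,j};O)\ge\eta_{Q,j}^2/3$. By Jensen's inequality, the quantity in the lemma is at most

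$$\sqrt{3\kappa\varepsilon T\rho^{d_c+1}/K}\le\sqrt{6\kappa}\le1/40.$$

*Case $\delta>0$.* Let $f_{Q,j}(l)=\mathbb E[\phi_{Q,j}\mid\lambda_{Q,j}=l]$, which is a polynomial in $l$. Differentiating the product Bernoulli law gives

$$f_{Q,j}'(l)=\mathbb E\Big[\phi_{Q,j}\sum_{t\in\mathcal S:\,x_t\in Q}\frac{b_{t,j}-l}{l(1-l)}\ \Big|\ \lambda_{Q,j}=l\Big].$$

For $t\in\mathcal S$ with $x_t\in Q$, put

$$\xi_{t,j}=\frac{b_{t,j}-\lambda_{Q,j}}{\sqrt{\lambda_{Q,j}(1-\lambda_{Q,j})}},\qquad Z_t=\sum_j\phi_{Q,j}\,\xi_{t,j},$$

with $\xi_{t,j}=0$ when $\lambda_{Q,j}\in\{0,1\}$. Integrating against the arcsine part of the prior yields

$$\sum_{Q,j}\big(f_{Q,j}(1)-f_{Q,j}(0)\big)=3\pi\sum_{t\in\mathcal S}\mathbb EZ_t.\tag{8}$$

Define $Z_t'$ with the same $\xi_{t,j}$, but with $O$ generated after row $t$ is replaced by zeros. Given $\lambda$ and this output, the $\xi_{t,j}$ are independent and centered, with variance at most one. Hence $\mathbb EZ_t'=0$ and $\mathbb E|Z_t'|\le\sqrt K$.

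Given $\lambda$ and all the bits, both $|Z_t|$ and $|Z_t'|$ are at most $\sum_j|\xi_{t,j}|$. Apply differential privacy to the tails of their positive and negative parts, integrate, and then average. This gives

$$|\mathbb EZ_t|\le(e^\varepsilon-1)\,\mathbb E|Z_t'|+2\delta\,\mathbb E\sum_j|\xi_{t,j}|\le2\varepsilon\sqrt K+2\delta K.$$

By (7) and (8), the quantity in the lemma is at most

$$6\pi\kappa T\rho^{d_c+1}\big(\varepsilon/\sqrt K+\delta\big)\le18\pi\kappa\le1/40.\qquad\blacksquare$$

The tests in Lemma 4 may use the true locations. So the lemma applies to the number of times the algorithm hits the tip of a peak.

### C. Regret Bound Analysis

For each pair $(B,j)$, count the visits to the cluster and to the tip:

$$X=\#\{t:x_t\in B,\ a_t\in W_j\},\qquad Y=\#\{t:x_t\in B,\ |a_t-v_{Q,j}|<r/4\}\le X.$$

Put $\tau=T(r/2)^{d_c}$, $X_0=\lceil\tau/4\rceil$ and $Y_0=r^{-2}$. Define the events

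$$\mathcal E=\{X<X_0,\ Y<Y_0\},\qquad\mathcal F=\{X<X_0/2,\ Y<Y_0/2\}.$$

Let $\mathbb P_{l0}$ be the law given $\lambda_{Q,j}=l$ and $J_B=0$. Let $\mathbb P_{l1}$ be the law given $\lambda_{Q,j}=l$ and $J_B=j$. A bar denotes the average over $(B,j)$. Let $\mathcal R$ be the expected regret under the prior.

*Lemma 5:* Suppose that $\tau\ge40$.

(a) If $\bar{\mathbb P}_{11}(X<X_0)\ge1/2$, then $\mathcal R\gtrsim Tr$.

(b) $\bar{\mathbb P}_{11}(\mathcal E)\ge\bar{\mathbb P}_{10}(\mathcal E)-\kappa$.

(c) Under (7), $\bar{\mathbb P}_{10}(\mathcal E)\ge\bar{\mathbb P}_{00}(\mathcal F)-0.06$. If also $K=1$, then $\bar{\mathbb P}_{11}(X<X_0)\ge\bar{\mathbb P}_{01}(X<X_0/2)-0.06$.

(d) $\bar{\mathbb E}_{00}X\lesssim\mathcal Rr^{d_c}/(\rho K)$ and $\bar{\mathbb E}_{00}Y\le(r/\rho)^d\,\bar{\mathbb E}_{00}X$. If $K=1$, then also $\bar{\mathbb E}_{01}X\lesssim\mathcal Rr^{d_c}/\rho$.

*Proof:* (a) Under $\mathbb P_{11}$, every MC outside $W_j$ has gap at least $\kappa r/4$ on $B^\circ$. The number of contexts in $B^\circ$ is binomial with mean $\tau$. By Chebyshev's inequality, it is at least $\tau/2$ with probability at least $0.9$. If also $X<X_0$, the regret on $B$ is at least $\kappa r\tau/16$.

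For fixed $B$, the events $\{\lambda_{Q,j}=1,J_B=j\}$ are disjoint and each has probability $1/(6K)$. Therefore

$$\mathcal R\ge(2r)^{-d_c}\cdot\tfrac16\cdot0.4\cdot\kappa r\tau/16\gtrsim Tr.$$

(b) Fix all parameters except $J_B$. The two mean functions differ by at most $\kappa r/4$, and only at visits counted by $Y$. Stop the sequence of contexts, served MCs and observed rewards at the $Y_0$-th such visit, or at time $T$ if that comes first. The stopped sequence determines $\mathcal E$. By the chain rule, the relative entropy between its two laws is at most $Y_0\cdot\frac{16}3(\kappa r/4)^2=\kappa^2/3$. Apply Pinsker's inequality.

(c) Let $X'$ and $Y'$ count only users outside $\mathcal S$. Let $\mathcal F'\supset\mathcal F$ be the event $\mathcal F$ defined with these counts. Apply Lemma 4 to

$$\phi_{Q,j}=\operatorname*{avg}_{B\subset Q^\circ}\mathbb 1\{J_B=0\}\,\mathbb 1_{\mathcal F'}.$$

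Since $\mathbb P(J_B=0)=1/2$, we get $\bar{\mathbb P}_{10}(\mathcal F')\ge\bar{\mathbb P}_{00}(\mathcal F)-1/20$.

Whether $t\in\mathcal S$ is independent of the parameters, the past, $x_t$ and $a_t$. So among the first $X_0$ visits counted by $X$, the expected number in $\mathcal S$ is at most $\kappa\rho X_0$. By Markov's inequality, the event $\{X\ge X_0,\ X'<X_0/2\}$ has probability at most $2\kappa$. The same holds for $Y$. Hence $\mathbb P_{10}(\mathcal F'\setminus\mathcal E)\le4\kappa$, which proves the first claim.

For $K=1$, repeat the argument with the indicators $\mathbb 1\{J_B=1\}\mathbb 1\{X'<X_0/2\}$.

(d) If $\lambda_{Q,j}=0$, every visit counted by $X$ costs at least $\kappa\rho/4$. Hence

$$\mathcal R\ge(2r)^{-d_c}K\cdot\tfrac16\cdot\tfrac{\kappa\rho}4\,\bar{\mathbb E}_{00}X.$$

The same holds with $\bar{\mathbb E}_{01}$ when $K=1$.

If $\lambda_{Q,j}=0$, then $\mu$ does not depend on $v_{Q,j}$. So this location is independent of the contexts and the served MCs. It falls within $r/4$ of a given point of $W_j$ with probability at most $(r/\rho)^d$, which gives the bound on $Y$. ∎

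*Theorem 4:* For integers $d_c\ge0$ and $d\ge1$, there are constants $C_0,T_0,c>0$ with the following property. Let $0\le d_0\le d$, $T\ge T_0$, $1/T\le\varepsilon\le1$ and $0\le\delta\le1/T$. There is a prior on instances with $I=[0,1]^d$, uniform contexts and Bernoulli rewards, all satisfying Assumptions 1 and 2, under which every $(\varepsilon,\delta)$-JDP algorithm has

$$\mathbb ER\ge c\,\Phi(T).$$

*Proof:* For $0<z\le1$, let $[z]$ be the largest power of two that is at most $2^{-k_0}z$. We choose $(\rho,r,K)$ according to which of $r_1,r_2,r_3$ is largest. In every case $r\gtrsim\max_ir_i\ge r_1$, so $\tau\ge40$ once $T_0$ is large enough. It suffices to prove $\mathcal R\gtrsim Tr$.

*Case 1: $r_1$ is largest.* Take $\rho=[r_1]$, $r=\rho/4$ and $K=K_\rho$. For each $B$, the counts $X$ sum over $j$ to at most the number of contexts in $B$. Each conditioning event of $\mathbb P_{10}$ has probability $1/6$, so $\bar{\mathbb E}_{10}X\le6Tr^{d_c}/K$. By Markov's inequality,

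$$\bar{\mathbb P}_{10}(\mathcal E^c)\le\frac{6Tr^{d_c}}K\Big(\frac4\tau+r^2\Big)\le\frac{24\cdot2^{d_c}}{2^{k_0}-1}+12T\rho^{D+2}\le0.1.$$

Lemma 5(b) and (a) give the claim.

*Case 2: $r_2$ is largest.* Then $r_1\le r_2\le\rho_\varepsilon$. Take $\rho=[\rho_\varepsilon]$, $r=[r_2]/4$ and $K=K_\rho$. Condition (7) holds because $\varepsilon T\rho^{d_c+1}\le\rho^{-\theta d_0}\le2K^\theta$. Also

$$K\rho^{d+1}\gtrsim\rho_\varepsilon^{\,d-d_0+1}=Tr_2^{d_c+d+3}.$$

By Markov's inequality and Lemma 5(d),

$$\bar{\mathbb P}_{00}(\mathcal F^c)\lesssim\frac{\mathcal R}{T\rho K}+\frac{\mathcal R\,r^{d_c+d+2}}{K\rho^{d+1}}\lesssim\frac{\mathcal R}{Tr}.$$

If the left side exceeds $1/4$, we are done. Otherwise Lemma 5(c) and (b) give $\bar{\mathbb P}_{11}(\mathcal E)\ge0.75-0.06-\kappa\ge1/2$, and Lemma 5(a) applies.

*Case 3: $r_3$ is largest.* Take $\rho=[r_3]$, $r=\rho/4$ and $K=1$, so that (7) holds. Lemma 5(d) gives $\bar{\mathbb P}_{01}(X\ge X_0/2)\lesssim\mathcal R/(Tr)$. If the left side exceeds $1/4$, we are done. Otherwise apply Lemma 5(c) and then (a). ∎

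*Corollary 1:* Let $\delta=0$, or $T^{-b}\le\delta\le1/T$ for a fixed $b$. Under the conditions of Theorem 4, the minimax regret of one learner is $\Phi(T)$, up to a factor $O(\ln^3T)$. With $T=nM/\gamma$, Theorem 3 is tight up to a factor $O(\ln^3(nM))$ when $G$ is a disjoint union of $\gamma$ equal stars that exchange no information.

*Proof:* The first statement combines Theorems 2 and 4. For the second, each star runs a JDP algorithm on $T$ users. The prior in Theorem 4 does not depend on the algorithm, so the $\gamma$ lower bounds add. ∎

*Remark 3:* For some parameters, expression (1) is polynomially smaller than our lower bound. An example is $M=1$, $d_0=0$, $d_c\ge4$ and $\varepsilon=n^{-d_c/(3d_c+6)}$, with $p$ just above $2/d_c$. There no algorithm satisfying Definition 1 can attain (1) uniformly under Assumptions 1 and 2. The proofs of [1] and its formal definition of $d_0$ are in a supplement that we have not seen, and none of our results depends on them.

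## VII. Conclusion

We determined the minimax regret of jointly private contextual learning on cluster trees, up to logarithms, for pure privacy and for inverse-polynomial $\delta\le1/T$. An optimal learner publishes its lists at a coarse resolution and its incumbents at a fine one. When $d_0>0$, the rate has an intermediate regime that depends on the dimension of the whole tree. The exact logarithmic factors, the optimal dependence on a general graph and the effect of malicious ENs are not settled here.

## References

[1] P. Zhou, K. Wang, J. Xu, and D. Wu, "Differentially-private and trustworthy online social multimedia big data retrieval in edge computing," *IEEE Trans. Multimedia*, 2019, doi: 10.1109/TMM.2018.2885509.

[2] C. Q. Luu, "The price of joint differential privacy in bandits," arXiv:2612.44592, 2026.

[3] R. Kleinberg, A. Slivkins, and E. Upfal, "Multi-armed bandits in metric spaces," in *Proc. STOC*, 2008.

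[4] S. Bubeck, R. Munos, G. Stoltz, and C. Szepesvári, "X-armed bandits," *J. Mach. Learn. Res.*, vol. 12, 2011.

[5] A. Slivkins, "Contextual bandits with similarity information," *J. Mach. Learn. Res.*, vol. 15, 2014.

[6] M. Kearns, M. Pai, A. Roth, and J. Ullman, "Mechanism design in large games: Incentives and privacy," in *Proc. ITCS*, 2014.

[7] R. Shariff and O. Sheffet, "Differentially private contextual linear bandits," in *Proc. NeurIPS*, 2018.

[8] X. Chen, S. Miao, and Y. Wang, "Differential privacy in personalized pricing with nonparametric demand models," arXiv:2109.04615, 2021.

[9] W. Li, Q. Song, J. Honorio, and G. Lin, "Federated X-armed bandit," arXiv:2205.15268, 2022.

[10] Y. Ma, F. Jiang, Z. Zhao, H. Yang, and Y. Yu, "Locally private nonparametric contextual multi-armed bandits," arXiv:2503.08098, 2025.

[11] F. Chen and A. Rakhlin, "Decision making in changing environments: Robustness, query-based learning, and differential privacy," arXiv:2501.14928, 2025.

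[12] V. Feldman and M. Shenfeld, "Privacy amplification by random allocation," 2025.

[13] C. Dwork and A. Roth, "The algorithmic foundations of differential privacy," *Found. Trends Theor. Comput. Sci.*, vol. 9, 2014.

[14] F. McSherry and K. Talwar, "Mechanism design via differential privacy," in *Proc. FOCS*, 2007.

[15] M. Bun, J. Ullman, and S. Vadhan, "Fingerprinting codes and the price of approximate differential privacy," in *Proc. STOC*, 2014.

[16] G. Tardos, "Optimal probabilistic fingerprint codes," *J. ACM*, vol. 55, 2008.

[17] V. Karwa and S. Vadhan, "Finite sample differentially private confidence intervals," in *Proc. ITCS*, 2018.

[18] D. A. Freedman, "On tail probabilities for martingales," *Ann. Probab.*, vol. 3, 1975.
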